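# Sharp Sample Sizes for the Empirical Risk to Inherit Gradient Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of non-convex learning often assume that the losses have Lipschitz gradients and that the empirical risk is gradient-dominated. We ask whether the second assumption follows from its population counterpart. In general it fails at every sample size, even for a one-dimensional problem with a quadratic population risk and atomless gradient noise. We show that it does follow if the population minimizer is nondegenerate and the gradient noise has light tails and a bounded density. The required sample size is of the order $\kappa^2d\log(\sigma/\tau)$, where $\kappa$ is the condition number, $d$ is the dimension, $\sigma$ is the size of the noise and $\tau^{-d}$ bounds the density of its normalized sums. A matching lower bound holds in all of these parameters. No continuity of Hessians is needed, and the empirical risk may fail to be convex on every open set. The main step is a uniform convergence theorem for gradients with a purely multiplicative error. Without the density assumption, an exponentially small random linear term restores gradient dominance.

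## 1 Introduction

Gradient dominance, also called the Polyak–Łojasiewicz (PL) condition, gives linear convergence of gradient methods without convexity (Karimi et al., 2016). It also controls generalization. Lei & Ying (2021) showed that if the losses are smooth and the empirical risk is $\beta$-gradient-dominated, then the excess risk of any algorithm is $O(1/(n\beta))$ plus a multiple of its optimization error.

The hypothesis of this theorem concerns a random function, whereas what one can usually compute for a statistical model is its population risk. This raises the following question. *If the losses have Lipschitz gradients and the population risk is gradient-dominated, is the empirical risk gradient-dominated, and from what sample size?*

Existing tools leave three gaps. Firstly, uniform convergence bounds for gradients have an additive error (Foster et al., 2018; Xu & Zeevi, 2020). They confine the stationary points to a small ball, but one spurious stationary point in that ball already violates the PL condition. Secondly, the standard way to look inside the ball is to prove that the empirical risk is strongly convex there, which uses continuity of the Hessians (Mei et al., 2018; Yi et al., 2022). With Lipschitz gradients alone this intermediate statement is false. Thirdly, we know of no lower bound that identifies the necessary sample size.

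Our contributions are as follows.

1. We prove that the empirical risk inherits the PL condition, with almost the population parameter, when the gradient noise has a bounded density. Up to a small *relative* error, its gradient field is a shifted copy of the population gradient field.

2. We prove that the sample size of this theorem is optimal up to an absolute constant, jointly in the condition number, the dimension and the degeneracy of the noise. We also show that atomless noise does not suffice at any sample size.

3. We derive consequences for training and stability. Gradient descent converges linearly from every starting point, and replacing one example moves the stationary points by $O(1/(n\beta))$.

## 2 Related Work

**Gradient dominance and generalization.** Charles & Papailiopoulos (2018), Lei & Ying (2021) and Vary et al. (2026) take a PL condition on the empirical risk as a hypothesis. Foster et al. (2018) and Xu & Zeevi (2020) impose it on the population risk and bound the excess risk through convergence of gradients. We study the passage from the second hypothesis to the first.

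**Landscape of the empirical risk.** The closest work is Mei et al. (2018). They assume sub-Gaussian gradients, sub-exponential Hessians and a bound on the Lipschitz constant of the Hessians. They then match the nondegenerate critical points of the two risks when $n\gtrsim d\log n$. Yi et al. (2022) transfer local strong convexity in a similar way. Tian & Royset (2025) showed that derivatives of random Lipschitz functions need not obey a uniform law of large numbers, which is the obstacle to extending this approach. Generic linear perturbations are known to give qualitative growth properties in deterministic optimization (Drusvyatskiy et al., 2016).

**Techniques.** Bounding difference quotients by a maximal function of the derivative is classical (Bojarski & Hajłasz, 1993), and Crippa & De Lellis (2008) used it to control flows of rough vector fields. We combine it with a first-moment count of zeros of Kac–Rice type (Azaïs & Wschebor, 2009). Our counterexamples use two known ideas. Among infinitely many random bits, some bit is constant on the sample (Shalev-Shwartz et al., 2010). A statistic chosen from the signs of many empirical means is biased (Dwork et al., 2015).

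## 3 Main Results

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, and let $f(w;z)$ be a loss that is differentiable in $w$. We write
$$F(w)=\mathbb Ef(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad \hat F_S=\inf_{\mathcal W}F_S .$$
The *gradient noise* is $N(w;z)=\nabla f(w;z)-\nabla F(w)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $B(w,r)$ is a closed ball. The letters $C,c$ denote positive absolute constants that may change between lines. A loss is $L$-smooth if every $\nabla f(\cdot;z)$ is $L$-Lipschitz.

We say that $F_S$ is $\beta$-PL if $F_S(w)-\hat F_S\le\|\nabla F_S(w)\|^2/(2\beta)$ on $\mathcal W$. A stationary point that is not a minimizer rules this out for every $\beta>0$.

**Assumption 1** (Smoothness). Each $\nabla f(\cdot;z)$ is Lipschitz on $\mathcal W$ with a constant that is integrable in $z$, and $\nabla F=\mathbb E\nabla f(\cdot;z)$.

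**Assumption 2** (Population PL Condition). The risk $F$ is $\beta$-strongly convex on some ball $B(w^*,R)\subseteq\mathcal W$ with $R\in(0,\infty]$, and
$$\frac\beta2\|w-w^*\|^2\le F(w)-F(w^*)\le\frac1{2\beta}\|\nabla F(w)\|^2,\qquad\forall w\in\mathcal W.\tag{3.1}$$

If $\mathcal W=\mathbb R^d$ and the minimizer is unique, the first inequality follows from the second (Karimi et al., 2016). If $F$ is also $C^2$, local strong convexity then holds after an arbitrarily small decrease of $\beta$.

Let $\|X\|_\psi=\inf\{t>0:\mathbb Ee^{|X|/t}\le e\}$ be the sub-exponential norm.

**Assumption 3** (Tails). For all unit vectors $u$ and all $w,w'\in\mathcal W$,
$$\|\langle u,N(w;z)\rangle\|_\psi\le\sigma,\qquad\|\langle u,N(w;z)-N(w';z)\rangle\|_\psi\le\nu\|w-w'\|.$$

For $L$-smooth losses one can take $\nu=2L$. The gradients themselves may be unbounded.

**Assumption 4** (Density). Let $k=\lfloor n/2\rfloor$. For each fixed $w\in B(w^*,R)$, the vector $k^{-1/2}\sum_{i=1}^kN(w;z_i)$ has a density bounded by $\tau^{-d}$.

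If a single $N(w;z)$ has a density bounded by $\tau_0^{-d}$ for each such $w$, then Assumption 4 holds for all $n\ge2$ with $\tau=\tau_0/\sqrt e$. Indeed, the maximal density $M(\cdot)$ of independent vectors satisfies $M(\sum X_i)^{-2/d}\ge e^{-1}\sum M(X_i)^{-2/d}$ (Bobkov & Chistyakov, 2014). For isotropic Gaussian noise, $\sigma/\tau$ is an absolute constant.

Set
$$K=\max\{1,\ \nu/\beta,\ \sigma/(\beta R)\}.$$
If the losses are $L$-smooth and $F$ is $\beta$-strongly convex on $\mathbb R^d$, we may take $K\le2\kappa$ with $\kappa=L/\beta$. The following theorem is proved in Appendix B.

**Theorem 1** (Main Theorem). *Let Assumptions 1–4 hold, and let $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. Suppose that*
$$n\ge\frac{CK^2}{\epsilon^2}\Big(d\log\Big(2+\frac{\sigma}{\epsilon\tau}\Big)+\log\frac2\delta\Big).\tag{3.2}$$
*Then, with probability at least $1-\delta$, the empirical risk has exactly one stationary point $\hat w$ in $\mathcal W$, and for all $w\in\mathcal W$*
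$$\big\|\nabla F_S(w)-\big(\nabla F(w)-\nabla F(\hat w)\big)\big\|\le\epsilon\,\|\nabla F(w)-\nabla F(\hat w)\|,\tag{3.3}$$
$$\frac{(1-\epsilon)\beta}2\|w-\hat w\|^2\le F_S(w)-\hat F_S\le\frac{\|\nabla F_S(w)\|^2}{2(1-\epsilon)\beta}.\tag{3.4}$$

The proof rests on the following observation. The empirical Hessian may be wrong on a dense set, but that set has exponentially small expected volume. By a maximal inequality, so does the set of points from which some chord has the wrong slope. The density assumption makes it unlikely that a stationary point lands in this set.

**Remark 1.** The localized gradient bounds of Xu & Zeevi (2020) contain an additive term of order $n^{-1/2}$. There is no such term in (3.3), so it remains informative arbitrarily close to $\hat w$. Compared with Mei et al. (2018), Theorem 1 needs no modulus of continuity for the Hessians and has no factor $\log n$. It needs Assumption 4 instead, which the learner can enforce at an exponentially small cost.

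**Corollary 2.** *Let Assumptions 1–3 hold and $n\ge CK^2(d+\log(2/\delta))$. Let $\xi\sim\mathcal N(0,t^2I/n)$ be independent of $S$, where*
$$\sigma\exp\big(-n/(CK^2d)\big)\le t\le\sigma .$$
*Then $w\mapsto F_S(w)+\langle\xi,w\rangle$ is $\beta/2$-PL with probability at least $1-\delta$.*

The next theorem shows that (3.2) is optimal for fixed $\epsilon$ and $\delta$, even for a quadratic population risk.

**Theorem 3** (Lower Bound). *There is an absolute constant $C$ with the following property. Let $d\ge1$, let $\kappa,\Gamma\ge C$, and let*
$$Cd\le n\le C^{-1}\kappa^2d\log\Gamma.$$
*Then there is a nonnegative, infinitely differentiable, $\kappa$-smooth loss on $\mathbb R^d$ such that:*

*(a) $F(w)=\frac12\|w\|^2+\mathrm{const}$;*

*(b) Assumptions 3 and 4 hold with $\nu\le\kappa$ and $\sigma/\tau\le\Gamma$;*

*(c) $F_S$ has a strict local maximum with probability at least $3/4$.*

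**Remark 2.** The bound of Lei & Ying (2021) applies once $n\ge4\kappa$, in any dimension. Theorem 3 shows that deducing the PL condition for the sample from the population requires $n\gtrsim\kappa^2d$, even when $\sigma/\tau$ is a constant.

Without a density, a single problem can fail at all sample sizes. Theorems 3 and 4 are proved in Appendix C.

**Theorem 4.** *For every $\delta\in(0,1)$ there is a nonnegative $7$-smooth loss on $\mathbb R$ with $F(w)=w^2/2+2$, whose noise $N(w;z)$ is bounded by $2$ and atomless for every $w$, and which has the following property. With probability at least $1-\delta$, for every $n\ge1$ the empirical risk of the first $n$ examples has a strict local maximum.*

We now illustrate the assumptions. Details are given in Appendix E.

**Example 1** (Convexity is not inherited). There is a $3$-smooth loss on $\mathbb R$ with $F''=1$ that satisfies Assumptions 1–4 with absolute constants, while $F_S$ is almost surely convex on no interval. By Theorem 1, this $F_S$ is $\frac12$-PL with probability at least $1-Ce^{-cn}$.

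**Example 2** (Nonlinear regression). Let $\mathcal W$ be compact and $f(w;x,y)=\frac12(h_w(x)-y)^2$, where $\nabla h_w(x)$ is bounded and Lipschitz in $w$, uniformly in $x$. Let $y=h_{w^*}(x)+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,s^2)$. Then Assumptions 1 and 3 hold. Assumption 4 holds with
$$\tau^{-d}=\sup_w\ \mathbb E\det\Big(\frac{2\pi s^2}k\sum_{i=1}^k\nabla h_w(x_i)\nabla h_w(x_i)^\top\Big)^{-1/2}$$
whenever this quantity is finite. Label noise thus supplies the density.

**Example 3** (Interpolation). There is a nonnegative smooth loss with $f(0;z)=0$ and $F(w)=w^2/2$ for which $F_S$ is almost surely not PL, for every $n$. Here the noise vanishes at the minimizer.

**Example 4** (Local strong convexity is needed). There is a smooth loss satisfying (3.1), with additive Gaussian gradient noise, for which $F_S$ fails to be PL with a probability bounded below uniformly in $n$.

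## 4 Applications

In this section we work on the event of Theorem 1 with $\epsilon=1/2$. The proofs are given in Appendix D.

### 4.1 Gradient Methods

**Theorem 5.** *For every $w\in\mathcal W$,*
$$F(w)-F(w^*)\le\frac8\beta\|\nabla F_S(w^*)\|^2+3\big(F_S(w)-\hat F_S\big).\tag{4.1}$$
*If $\mathcal W=\mathbb R^d$ and the losses are $L$-smooth, then gradient descent on $F_S$ with step size $1/L$ satisfies, from every $w_0$,*
$$F_S(w_T)-\hat F_S\le\Big(1-\frac\beta{2L}\Big)^T\big(F_S(w_0)-\hat F_S\big).$$

For nonnegative $L$-smooth losses on $\mathbb R^d$, the first term in (4.1) has expectation at most $16LF(w^*)/(n\beta)$. The inequality therefore has the form of the main bound of Lei & Ying (2021), with a constant in place of a factor of order $L/\beta$ before the optimization error. Conditionally on $S$, convergence theorems for stochastic and variance-reduced methods under the PL condition can be inserted in the same way.

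### 4.2 Stability of Stationary Points

**Theorem 6.** *Suppose that $\|N(w;z)\|\le G$ for all $w$ and $z$. Let $S'$ be obtained from $S$ by replacing any $m$ examples arbitrarily. Then every stationary point $w'\in\mathcal W$ of $F_{S'}$ satisfies $\|w'-\hat w\|\le4mG/(n\beta)$.*

No PL condition on $F_{S'}$ is required. Additive convergence of gradients gives only a distance of order $n^{-1/2}$, even for $m=1$.

## 5 Conclusions

For losses with Lipschitz gradients, sampling can destroy convexity everywhere and still preserve gradient dominance. We showed that a bounded noise density guarantees this, and determined the required sample size up to an absolute constant. We do not claim that the dependence on $\epsilon$ is optimal. Our theorem also requires an isolated population minimizer. It would be interesting to find the right noise condition when the minimizers form a manifold.

## References

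- J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- S. Bobkov and G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 2014.
- B. Bojarski and P. Hajłasz. Pointwise inequalities for Sobolev functions and some applications. *Studia Math.*, 1993.
- Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.
- G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.
- D. Drusvyatskiy, A. Ioffe and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- D. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
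- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.
- S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- L. Tian and J. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. Preprint, 2025.
- S. Vary, T. Farghly, I. Kuzborskij and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.
- Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186, 2020.
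- M. Yi, R. Wang and Z.-M. Ma. Characterization of excess risk for locally strongly convex population risk. *NeurIPS*, 2022.

## A Difference Quotients of Random Fields

Write $B_t=B(0,t)$ and $|\cdot|$ for volume, so that $|B_1|\le(2\pi e/d)^{d/2}$. We use two classical inequalities.

The first is Bernstein's inequality. If $\bar X$ is the average of $m$ i.i.d. centered variables with $\psi$-norm at most $K$, then
$$(\mathbb E|\bar X|^p)^{1/p}\le CK\sqrt{p/m},\qquad1\le p\le3m.\tag{A.1}$$
For $d\le p\le3m$, the same bound holds for $\|\bar X\|$ when the summands are vectors in $\mathbb R^d$ or $d\times d$ matrices whose marginals $\langle u,X\rangle$ or $\langle u,Xv\rangle$, for unit $u,v$, satisfy the hypothesis. Indeed, the norm is at most twice a maximum over $81^d$ marginals, and $81^{d/p}\le81$.

The second is the Hardy–Littlewood inequality. If $\mathcal Mh(\theta)$ is the supremum of the averages of $h\ge0$ over balls centered at $\theta$, then
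$$\int(\mathcal Mh)^q\le3^d2^{q+1}\int h^q,\qquad q\ge2.\tag{A.2}$$

We also need Morrey's inequality with a constant that does not depend on $d$.

**Lemma A.1.** *Let $g:\mathbb R^d\to\mathbb R^d$ be Lipschitz and let $B$ be a ball of radius $t$. For all $x,x'\in B$,*
$$\|g(x)-g(x')\|\le8tJ,\qquad J=\Big(\frac1{|B|}\int_B\|Dg\|^{2d}\Big)^{1/(2d)}.$$

*Proof.* By mollification we may assume that $g$ is $C^1$. For $\lambda\in(0,1]$, the ball $x+\lambda(B-x)$ lies in $B$ and has volume $\lambda^d|B|$. By Hölder's inequality, the average of $\|Dg\|$ over it is at most $\lambda^{-1/2}J$. For $y\in B$ we have
$$\|g(y)-g(x)\|\le2t\int_0^1\|Dg(x+\lambda(y-x))\|\,d\lambda .$$
Averaging over $y$ shows that $g(x)$ is within $4tJ$ of the mean of $g$ on $B$. The same holds for $g(x')$. □

Call a random field $g(\cdot;z):\mathbb R^d\to\mathbb R^d$ *admissible* if it is Lipschitz for each $z$, is centered at each point, and satisfies the two bounds of Assumption 3 on $\mathbb R^d$ with $\sigma=\nu=K$.

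**Lemma A.2.** *Let $\bar g$ be the average of $m\ge n/3$ independent copies of an admissible field, and define*
$$M(\theta)=\sup_{0<\|v\|<1}\frac{\|\bar g(\theta+v)-\bar g(\theta)\|}{\|v\|}.$$
*There is an absolute constant $C_0$ such that, for $4d\le p\le n$, $\omega=C_0K\sqrt{p/n}$ and every ball $B$ of radius one,*
$$\mathbb E\sup_B\|\bar g\|^p\le\omega^p,\qquad\int_{B_1}\mathbb EM(\theta)^p\,d\theta\le|B_1|\,\omega^p .$$

*Proof.* By the theorems of Rademacher and Fubini, for almost every $\theta$ the field $g(\cdot;z)$ is almost surely differentiable at $\theta$. For unit $u,v$, the quotients $\langle u,g(\theta+tv;z)-g(\theta;z)\rangle/t$ are centered and have $\psi$-norm at most $K$. By uniform integrability and Fatou's lemma, the same is true of their limit. The matrix form of (A.1) gives
$$\mathbb E\|D\bar g(\theta)\|^p\le(CK\sqrt{p/n})^p\quad\text{for almost every }\theta.\tag{A.3}$$

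For the first claim, apply the vector form of (A.1) at the center of $B$. Bound the oscillation on $B$ by Lemma A.1, Jensen's inequality and (A.3).

For the second claim, Lemma A.1 gives $M^{2d}\le8^{2d}\mathcal M(\|D\bar g\|^{2d}\mathbf 1_{B_2})$ on $B_1$. By (A.2) with $q=p/(2d)$,
$$\int_{B_1}M^p\le8^p3^d2^{q+1}\int_{B_2}\|D\bar g\|^p .$$
Take expectations, and use (A.3), $|B_2|=2^d|B_1|$ and $d,q\le p$. □

The function $M$ is finite. It is also lower semicontinuous, being a supremum of continuous functions.

## B Proof of Theorem 1

Let $r=\sigma/(\beta K)$ and replace the loss by $f(w^*+rw;z)/(\beta r^2)$. This preserves $\sigma/\tau$, so we may assume that
$$w^*=0,\qquad\beta=1,\qquad\sigma=K,\qquad\nu\le K,\qquad R\ge1 .$$
By (3.1), $\|w\|\le\|\nabla F(w)\|$ on $\mathcal W$.

Let $\eta=c\epsilon$ with a small absolute constant $c$. Choose $p$ so that $\omega=\eta/100$ in Lemma A.2, that is, $p=\eta^2n/(100C_0K)^2\le n$. By (3.2), we may assume that
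$$p\ge\max\big\{4d,\ d\log\big(C_1\sigma/(\eta\tau)\big),\ \log(2/\delta)\big\},\tag{B.1}$$
where the absolute constant $C_1$ is fixed below. Write $N_S=\nabla F_S-\nabla F$.

The first lemma is an additive estimate of the type proved by Xu & Zeevi (2020).

**Lemma B.1.** *With probability at least $1-e^{-p}$,*
$$\|N_S(w)\|\le\eta\max\{1,\|w\|\},\qquad\forall w\in\mathcal W.\tag{B.2}$$

*Proof.* Composing $N(\cdot;z)$ with the projection onto $\mathcal W$ gives an admissible field. For $j\ge0$, the ball $B_{2^{j+1}}$ is covered by $(5\cdot2^j)^d$ unit balls. By Lemma A.2 and Markov's inequality, the probability that for some $j$ the norm of the averaged field exceeds $\eta2^j$ on $B_{2^{j+1}}$ is at most
$$\sum_{j\ge0}(5\cdot2^j)^d(100\cdot2^j)^{-p}\le2\cdot20^{-p}\le e^{-p}.\qquad\square$$

We next use the population gradient as a coordinate. Define
$$\Phi(\theta)=\arg\min_{w\in B_1}\{F(w)-\langle\theta,w\rangle\}.$$
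By strong convexity, $\Phi$ is $1$-Lipschitz on $\mathbb R^d$, and $\Phi(\nabla F(w))=w$ for $w\in B_1$. Hence $g(\theta;z)=N(\Phi(\theta);z)$ is admissible. Put $U(\theta)=\theta+N_S(\Phi(\theta))$, so that
$$U(\nabla F(w))=\nabla F_S(w),\qquad\forall w\in B_1.$$
Split the sample into two halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $M_1,M_2$ be the functions of Lemma A.2 for the averages of $g$ over these halves.

**Lemma B.2.** *With probability at least $1-e^{-p}$, every zero $\hat\theta$ of $U$ with $\|\hat\theta\|<1$ satisfies $\max\{M_1(\hat\theta),M_2(\hat\theta)\}\le\eta$.*

*Proof.* For $t>0$ define
$$Y_t=\sum_{j=1}^2\frac1{|B_t|}\int_{B_1}\Big(\frac{2M_j(\theta)}\eta\Big)^p\,\mathbf 1\{\|U(\theta)\|\le t\}\,d\theta .$$

We **first** show that a violating zero makes $Y_t$ large. Let $\hat\theta$ be such a zero, and choose $j$ so that $\mu=M_j(\hat\theta)>\eta$ is the larger of the two values. For all small $t$, the ball $B(\hat\theta,t/(1+\mu))$ lies in $B_1$. On this ball $\|U\|\le t$, because $N_S\circ\Phi$ is a convex combination of the two half-averages. By lower semicontinuity, also $M_j>\mu/2$ there for small $t$. Since $1+\mu\le2\mu/\eta$ and $p\ge d$,
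$$\liminf_{t\to0}Y_t\ge(\mu/\eta)^p(1+\mu)^{-d}\ge2^{-d}.\tag{B.3}$$

We **then** bound $\mathbb EY_t$. Fix $\theta$ and condition on the half that determines $M_j$. The other half contains at least $k\ge n/3$ examples. By Assumption 4 at the point $\Phi(\theta)$, the conditional density of $U(\theta)$ is at most
$$\big(n/(\sqrt k\,\tau)\big)^d\le(\sqrt{3n}/\tau)^d.$$
Lemma A.2 now gives, for every $t$,
$$\mathbb EY_t\le2(\sqrt{3n}/\tau)^d\,|B_1|\,50^{-p}.$$

**Finally**, apply Fatou's lemma along a sequence $t\to0$, followed by Markov's inequality. Since $K=\sigma$, we have $\sqrt n=100C_0\sigma\sqrt p/\eta$. For a suitable absolute $C_1$, the probability of a violating zero is therefore at most
$$2\Big(\frac{C_1\sigma}{\eta\tau}\Big)^d\Big(\frac pd\Big)^{d/2}50^{-p}\le2e^pe^{p/2}50^{-p}\le e^{-p},$$
where we used (B.1). □

*Proof of Theorem 1.* Both lemmas hold with probability at least $1-2e^{-p}\ge1-\delta$. We work on this event.

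*Stationary points.* On the unit sphere, $\langle\nabla F_S(w),w\rangle\ge1-\eta>0$. Hence a minimizer $\hat w$ of $F_S$ over $B_1$ is interior, and so it is stationary. Put $\hat\theta=\nabla F(\hat w)=-N_S(\hat w)$. By (B.2),
$$\|\hat w\|\le\|\hat\theta\|\le\eta,$$
and $U(\hat\theta)=0$. Define
$$H(w)=F(w)-F(\hat w)-\langle\hat\theta,w-\hat w\rangle,$$
so that $\nabla F_S(w)-\nabla H(w)=N_S(w)-N_S(\hat w)$.

*Gradients.* Let $w\in\mathcal W$ and $\Delta=\|\nabla H(w)\|=\|\nabla F(w)-\hat\theta\|$. Then $\|w\|\le\Delta+\eta$. If $\Delta\le1/2$, we have $w=\Phi(\nabla F(w))$, and Lemma B.2 gives $\|N_S(w)-N_S(\hat w)\|\le\eta\Delta$. If $\Delta>1/2$, we have $\max\{1,\|w\|\}\le2\Delta$, and (B.2) bounds the same difference by $4\eta\Delta$. Thus
$$\|\nabla F_S(w)-\nabla H(w)\|\le4\eta\|\nabla H(w)\|,\qquad\forall w\in\mathcal W,\tag{B.4}$$
which implies (3.3).

*Growth of $H$.* We claim that on $\mathcal W$
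$$\frac{1-C\eta}2\|w-\hat w\|^2\le H(w)\le\frac{1+C\eta}2\|\nabla H(w)\|^2.\tag{B.5}$$
On $B_1$ this follows from strong convexity and $\nabla H(\hat w)=0$. If $\|w\|>1$, then (3.1) gives
$$\big|H(w)-(F(w)-F(0))\big|\le\eta^2/2+2\eta\|w\|\le6\eta\,(F(w)-F(0)).$$
In this case we also have $\|w-\hat w\|\le(1+\eta)\|w\|$ and $\|\nabla H(w)\|\ge(1-\eta)\|\nabla F(w)\|$. Now (B.5) follows from (3.1).

*Function values.* We claim that on $\mathcal W$
$$\big|F_S(w)-F_S(\hat w)-H(w)\big|\le C\eta\,H(w).\tag{B.6}$$
If $\|w-\hat w\|\le1/2$, follow the gradient flow of $H$ from $w$. By strong convexity it stays in $B(\hat w,1/2)\subset B_1$ and converges to $\hat w$. Along the flow, $H$ decreases at the rate $\|\nabla H\|^2$ and $F_S$ decreases at the rate $\langle\nabla F_S,\nabla H\rangle$. By (B.4), these rates differ by at most $4\eta\|\nabla H\|^2$. Integration gives (B.6).

If $\|w-\hat w\|>1/2$, then (B.2) gives $\|N_S(v)-N_S(\hat w)\|\le4\eta\|w-\hat w\|$ for all $v$ on the segment from $\hat w$ to $w$. Integrating along the segment bounds the left side of (B.6) by $4\eta\|w-\hat w\|^2$, and (B.5) applies.

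For small $c$, inequalities (B.5) and (B.6) show that $F_S(\hat w)=\hat F_S$. Together with (B.4), they give (3.4) and
$$H(w)\le(1+\epsilon)\big(F_S(w)-\hat F_S\big).\tag{B.7}$$
Uniqueness of the stationary point follows from (3.4). □

## C Proof of Theorem 3 and Theorem 4

In both constructions, the minimizer of a quadratic reveals information about the sample. Near each possible location we add a centered perturbation, which is strongly biased on the samples that lead to that location.

*Proof of Theorem 3.* Let $D=\lceil A_1(d+n/\kappa^2)\rceil$, where the large absolute constant $A_1$ is chosen after the other constants in the construction. If the constant in the theorem is large enough, then $2d\le D\le n$.

An example is $z=(x,\xi)$, where $x$ is uniform on $\{\pm1\}^D$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $x$. Write $T_m=\sum_{i\le m}x_i$, and let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$.

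**Choice of an encoding.** Let $V=n^{D/2}(nD)^{-d/2}\ge1$. For $y\ge1$, a volume comparison shows that at most $(Cy)^D$ points of $\mathbb Z^D$ have norm at most $y\sqrt D$. Treating $\|t\|\le\sqrt D$ separately and summing over dyadic shells gives
$$\sum_{t\in\mathbb Z^D,\ 0<\|t\|\le20\sqrt{nD}}\|t\|^{-d}\le C^DV.\tag{C.1}$$
For a large absolute $C_2$, set
$$h=(C_2^DV)^{-1/d}\le1,\qquad\rho=20h\sqrt d,\qquad\mathcal T=\{t\in\mathbb Z^D:\|t\|\le10\sqrt{nD}\}.$$
Given a matrix $Q\in\mathbb R^{d\times D}$, call $t\in\mathcal T$ *isolated* if $\|Q(t-t')\|>2\rho$ for every other $t'\in\mathcal T$.

Let $Q$ have independent standard Gaussian entries. For $t\ne0$ we have $\mathbb P(\|Qt\|\le2\rho)\le(70h/\|t\|)^d$. By (C.1) and the choice of $C_2$, each $t\in\mathcal T$ is isolated with probability at least $0.99$. Markov's inequality gives $\mathbb P(T_n\notin\mathcal T)\le0.01$.

Next let $l=2\lfloor k/4\rfloor\ge n/8$, and put
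$$\Lambda(Q)=\sup_y\mathbb E\big[\varphi_h(y-QT_l)\mid Q\big].$$
Since $l$ is even, $QT_l$ has a nonnegative characteristic function for each $Q$. The supremum is therefore attained at $y=0$. Every atom of $T_l$ has mass at most $(C/\sqrt n)^D$, so (C.1) gives
$$\begin{aligned}\mathbb E\Lambda(Q)&=\mathbb E\big(2\pi(h^2+\|T_l\|^2)\big)^{-d/2}\\&\le(C/\sqrt n)^D(h^{-d}+C^DV)+(nD)^{-d/2}\le C^D(nD)^{-d/2}.\end{aligned}$$
Also $\mathbb E\|Q\|\le2\sqrt D$. By three applications of Markov's inequality, we can fix $Q$ such that
$$\mathbb P(T_n\text{ is isolated})\ge0.92,\qquad\Lambda(Q)\le C^D(nD)^{-d/2},\qquad\|Q\|\le8\sqrt D.\tag{C.2}$$

**The loss.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and equal to $0$ on $[1,\infty)$. The function $\Psi(u)=\frac12\|u\|^2\chi(\|u\|^2)$ has gradient and Hessian bounded by absolute constants.

For $b\in\{\pm1\}^D$, let $e_b(x)$ be $\langle b,x\rangle/\sqrt D$ clipped to $[-A,A]$, where $A$ is an absolute constant fixed below. By symmetry, $\mathbb Ee_b(x)=0$. Let $b(t)$ be a sign vector with $\langle b(t),t\rangle=\|t\|_1$. Put $\lambda=8\sqrt{n/D}$ and
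$$f(w;z)=\frac12\big\|w-nQx-\sqrt n\,h\xi\big\|^2+\lambda\rho^2\Big(A-\sum_{t\text{ isolated}}e_{b(t)}(x)\,\Psi\Big(\frac{w-Qt}\rho\Big)\Big).$$

The summands have disjoint supports. Hence $f\ge0$ and (a) holds. The smoothness constant is at most $1+C\lambda$, and $\nu\le C\lambda$. Both are at most $\kappa$ when $A_1$ is large. Since $\|Q\|\le8\sqrt D$ and $\lambda\rho\le C\sqrt n$, Assumption 3 holds with $\sigma=Cn\sqrt D$.

**The density.** Fix $w$. At most one summand is active at $w$. There are therefore a fixed sign vector $b$ and a fixed vector $v$ with $\|v\|\le C$ such that
$$-\frac1n\sum_{i\le k}N(w;z_i)=QT_k+u+\frac h{\sqrt n}\sum_{i\le k}\xi_i,\qquad u=\frac{\lambda\rho}n\,Ev,\qquad E=\sum_{i\le k}e_b(x_i).$$
The Gaussian term has density $\varphi_s$ with $h^2/3\le s^2\le h^2/2$. The inequality $\|y-u\|^2\ge\|y\|^2/2-\|u\|^2$ gives
$$\varphi_s(y-u)\le3^{d/2}e^{\|u\|^2/h^2}\varphi_h(y),\qquad\frac{\|u\|^2}{h^2}\le\frac{Cd}D\cdot\frac{E^2}n .$$

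Split the $k$ indices into two blocks, each of size at least $l$, and write $E=E_1+E_2$ accordingly. Then
$$e^{\|u\|^2/h^2}\le\sum_{j=1}^2\exp\big(4CdE_j^2/(Dn)\big).$$
By Hoeffding's inequality and $D/d\ge A_1$, each term on the right has expectation at most $2$. In the term with $E_j$, first integrate $\varphi_h(y-QT_k)$ over $l$ examples of the other block. This gives at most $\Lambda(Q)$.

The density of $\frac1n\sum_{i\le k}N(w;z_i)$ is thus at most $4\cdot3^{d/2}\Lambda(Q)$. After rescaling by $n/\sqrt k$, Assumption 4 holds with $\tau^{-d}=C^D(n\sqrt D)^{-d}$. Consequently
$$\log(\sigma/\tau)\le CD/d\le CA_1\big(1+n/(\kappa^2d)\big)\le\log\Gamma,$$
provided the constant in the theorem is large enough. This proves (b).

**The local maximum.** The coordinates of $T_n$ are independent, with second moment $n$ and mean absolute value at least $\sqrt{n/3}$. Since $D\ge A_1$, Chebyshev's inequality gives $\|T_n\|_1\ge D\sqrt n/2$ with probability at least $0.99$. On this event,
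$$\frac1n\sum_{i=1}^n\frac{\langle b(T_n),x_i\rangle}{\sqrt D}\ge\frac12\sqrt{D/n}.$$

For fixed $b$, the clipping error is centered and is at most $\langle b,x\rangle^2/(DA)$ in absolute value. Its $\psi$-norm is therefore at most $C/A$. By (A.1) with $p=D$, the largest absolute empirical mean of this error, over the $2^D$ choices of $b$, has expectation at most $(C/A)\sqrt{D/n}$. Fix $A$ so that it is at most $\frac14\sqrt{D/n}$ with probability at least $0.99$. On both events,
$$\gamma:=\frac\lambda n\sum_{i=1}^ne_{b(T_n)}(x_i)\ge2.$$

Let $\zeta=n^{-1/2}\sum_i\xi_i$. With probability at least $0.99$ we have $h\|\zeta\|<\rho/2$. By (C.2), with probability at least $0.89$ all three events occur and $T_n$ is isolated. On $B(QT_n,\rho/2)$ we then have
$$F_S(w)=\frac12\|w-QT_n-h\zeta\|^2-\frac\gamma2\|w-QT_n\|^2+\mathrm{const}.$$
This function is strictly concave, and its stationary point $QT_n-h\zeta/(\gamma-1)$ lies in the interior of the ball. This proves (c). □

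*Proof of Theorem 4.* An example is a sequence $x=(x_j)_{j\ge1}$ of independent uniform signs. Put $a(x)=\sum_j2^{-j^2}x_j$. For a sample $S$ of size $n$, let $t_j$ be the sum of its $j$-th coordinates, and let $\bar a(S)=n^{-1}\sum_j2^{-j^2}t_j$.

We use the following fact. If integers $c_j$ satisfy $|c_j|\le m$ and $\sum_j2^{-j^2}c_j=0$, then $c_j=0$ for all $j>m$. Indeed, for $j\ge m$ the $j$-th partial sum is an integer multiple of $2^{-j^2}$. Its absolute value is at most $2m2^{-(j+1)^2}<2^{-j^2}$, so it vanishes.

Let $\Omega_n$ be the set of samples of size $n$ for which $(t_j)_j$ takes each of its $n+1$ possible values infinitely often. This set has probability one. For $S\in\Omega_n$, let $J(S)$ be the least $j>2n$ with $t_j=n$.

Suppose that $S\in\Omega_n$ and $S'\in\Omega_{n'}$ have the same value of $\bar a$. The fact above gives $t_j/n=t'_j/n'$ for all large $j$, so $n=n'$. A second application gives $t_j=t_j'$ for $j>2n$, so $J(S)=J(S')$. The same fact shows that $\bar a\ne0$ on $\Omega_n$.

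By Hoeffding's inequality, there are numbers $\eta_n\to0$ with $\mathbb P(|\bar a|>\eta_n)\le\delta/(4n^2)$. By inner regularity, for each $n$ we can choose compact subsets of finitely many of the sets
$$\Omega_n\cap\{J=j\}\cap\{|\bar a|\le\eta_n\},$$
one for each selected $j$, with total probability at least $1-\delta/(2n^2)$. Enumerate their nonempty images under the continuous map $\bar a$, over all $n$, as $P_1,P_2,\dots$. Let $j(i)$ be the value of $J$ attached to $P_i$.

The sets $P_i$ are compact, pairwise disjoint and do not contain $0$. Only finitely many of them leave any given neighborhood of $0$. Each is therefore at positive distance from the union of the others. Choose $r_i\in(0,1]$ so that their $2r_i$-neighborhoods are disjoint. With $h_i=r_i/10$, define
$$g_i(w)=5h_i\sin(w/h_i)\,\min\big\{1,\ (2-\operatorname{dist}(w,P_i)/r_i)_+\big\},$$
$$f(w;x)=2+\int_0^w\Big(v-a(x)+\sum_ix_{j(i)}g_i(v)\Big)dv.$$

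Each $g_i$ is $5.5$-Lipschitz and bounded by $1/2$, and at most one of them is nonzero at any point. Hence $f$ is $7$-smooth, $|N|\le2$, $f\ge2+w^2/2-2|w|\ge0$ and $F(w)=w^2/2+2$. The noise at $w$ differs from $-a(x)$ by a multiple of a single bit, so it is atomless.

With probability at least $1-\delta$, for every $n$ the sample lies in one of the chosen compact sets. Then $\bar a\in P_i$ and $t_{j(i)}=n$ for some $i$, and so
$$F_S'(w)=w+5h_i\sin(w/h_i)-\bar a\qquad\text{for }|w-\bar a|\le r_i .$$
On $[2\pi/3,4\pi/3]$, the function $u\mapsto u+5\sin u$ has negative derivative and its range contains $[0,2\pi]$. By translation, it takes the value $\bar a/h_i$ at some point $u$ where its derivative is negative. Since $|h_iu-\bar a|\le5h_i<r_i$, the point $h_iu$ is a strict local maximum of $F_S$. □

## D Proofs on Applications

*Proof of Corollary 2.* Attach to each example an independent $\xi_i\sim\mathcal N(0,t^2I)$, and add $\langle\xi_i,w\rangle$ to its loss. The new empirical risk has the law of $F_S+\langle\xi,\cdot\rangle$. The population risk and $\nu$ are unchanged, $\sigma$ grows by at most an absolute factor, and Assumption 4 holds with $\tau=t$. Apply Theorem 1 with $\epsilon=1/2$. □

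*Proof of Theorem 5.* We use $H$ and $\hat\theta$ from Appendix B, in the original scale. Since $H(w^*)\ge0$,
$$F(w)-F(w^*)=H(w)-H(w^*)+\langle\hat\theta,w-w^*\rangle\le H(w)+\frac{\|\hat\theta\|^2}\beta+\frac\beta4\|w-w^*\|^2.$$
By (3.1), the last term is at most half of the left side. Inequality (3.3) at $w^*$ gives $\|\hat\theta\|\le2\|\nabla F_S(w^*)\|$. Together with (B.7), this proves (4.1).

Each gradient step decreases $F_S$ by at least $\|\nabla F_S\|^2/(2L)$. The second claim now follows from (3.4). □

The expectation bound stated after Theorem 5 follows from $\nabla F(w^*)=0$ and the inequality $\|\nabla f\|^2\le2Lf$ for nonnegative $L$-smooth functions.

*Proof of Theorem 6.* By (3.4),
$$\frac\beta2\|w'-\hat w\|\le\|\nabla F_S(w')\|=\|\nabla F_S(w')-\nabla F_{S'}(w')\|\le\frac{2mG}n.\qquad\square$$

## E Discussions of Examples

In Examples 1, 3 and 4, $x=(x_j)_{j\ge1}$ is a sequence of independent uniform signs and $\xi$ is an independent standard Gaussian variable. Almost surely, some coordinate of $x$ equals $+1$ on the whole sample and another equals $-1$ on the whole sample.

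### E.1 Discussion of Example 1

Let $j:\mathbb R\to\mathbb N$ be measurable and $1$-periodic, and let it take each value on a subset of positive measure of every interval. Such a function is obtained by placing disjoint Cantor sets of positive measure in $[0,1]$, one for each pair of a value and a rational interval. Define $f(0;z)=0$ and
$$f'(w;z)=w+\xi+2\int_0^w(-1)^{\lfloor v\rfloor}x_{j(v)}\,dv .$$
The last term is centered, $2$-Lipschitz and bounded by $2$. Hence Assumptions 1–4 hold with absolute constants. Almost surely, $F_S''=-1$ on a subset of positive measure of every interval.

### E.2 Discussion of Example 2

The gradient is $(h_w(x)-h_{w^*}(x)-\varepsilon)\nabla h_w(x)$. Its norm and its Lipschitz constant on $\mathcal W$ are bounded by a multiple of $1+|\varepsilon|$, which gives Assumptions 1 and 3. Given the inputs, the normalized sum in Assumption 4 is Gaussian with covariance $s^2k^{-1}\sum_i\nabla h_w(x_i)\nabla h_w(x_i)^\top$. Averaging its maximal density over the inputs gives the stated value of $\tau$.

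### E.3 Discussion of Example 3

Let $\phi$ be smooth and supported in $(1/2,1)$, with $0\le\phi(w)\le w^2/2$ and equality in the upper bound at $w=3/4$. Put
$$f(w;x)=w^2/2-\sum_jx_j4^{-j}\phi(2^jw).$$
This loss is nonnegative and $(1+\|\phi''\|_\infty)$-smooth. If $x_j=1$ on the whole sample, then $F_S$ vanishes at $0$ and at $\frac34 2^{-j}$, and is positive at $2^{-j-1}$. Between these two zeros it has a stationary point with a positive value.

### E.4 Discussion of Example 4

Let $F(0)=0$ and $F'(w)=w\,(2+\sin(10\log|w|))$, and put $f(w;\xi)=F(w)-\xi w$. The loss is $13$-smooth, and (3.1) holds with $\beta=1/3$.

Let $I$ be the image under $F'$ of an open interval of positive numbers on which $F''<0$. For $q=e^{\pi/5}$ we have $F'(qw)=qF'(w)$. Thus $F_S$ has a strict local maximum whenever the sample mean of $\xi$ lies in $\bigcup_{j\in\mathbb Z}q^jI$. Choosing $j$ with $q^j\sqrt n\in[1,q)$ bounds the probability of this event below by a positive constant. □
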